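# One Call or Θ(1/ε²) Rounds: A Dichotomy for Black-Box Agnostic Reductions from Ordinal Regression to Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Lin reduced ordinal regression to a single weighted binary classification problem, provided that the learned classifier is rank-monotonic or the cost matrix has convex rows. We determine how far this proviso can be weakened. In our setting, a reduction calls an exact binary learner for an unknown class of bounded VC dimension, and must come within $\varepsilon$ of the best rank-monotonic member of that class. Every V-shaped cost matrix is then of one of two kinds. If some spacing of the ranks makes all its rows convex, one call suffices for every $\varepsilon$. Otherwise, $\Theta(1/\varepsilon^2)$ adaptive rounds are necessary and sufficient in the worst case, with constants that depend on the matrix. The lower bound allows arbitrary reweighting, relabeling and decoding, any sample size independent of the domain, and a number of parallel calls subexponential in the VC dimension. It already applies to the classification cost on three ranks.

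## 1 Introduction

In ordinal regression, the label of an input is one of $K$ ordered ranks, such as the stage of a disease, and a prediction does not become cheaper as it moves away from the label. A common approach is to learn, for each $k$, whether the rank exceeds $k$ [1, 2]. Li and Lin [1] showed how to weight these binary questions so that the weighted error of the answers bounds the cost of the resulting rank.

Their theorem needs one of two conditions. Either the answers are rank-monotonic, so that a "yes" never follows a "no", or every row of the cost matrix is convex. The first condition is a demand on the binary learner, and special architectures have been designed to meet it [3]. The second excludes the classification cost and other costs that level off for large errors. For instance, under the classification cost on three ranks, the answers "not above 1" and "above 2" have zero weighted error for label 1 and also for label 3. No rank is that good.

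This example defeats one particular reduction. It leaves open whether other weights, a better decoder, or a few more calls to the learner would remove the conditions. In this paper, we answer that question for every V-shaped cost matrix. The benchmark is the best rank-monotonic classifier in the learner's class, which is what the reduction of [1] would match if the learner could be told to return monotonic answers.

- If the ranks can be placed on a line so that all rows become convex, one call matches the benchmark, up to sampling error.
- For every other matrix, the optimal worst-case excess cost after $T$ rounds is $\Theta(1/\sqrt T)$, with constants depending on the matrix.

Our main contribution is the lower bound in the second statement. For $Q$ calls per round, it uses a class of VC dimension $O(T^2\log(2QT))$, whatever the sample size. It concerns black-box reductions, which see the class only through the learner.

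Lin and Li [4] extended their framework to regret bounds. The filter tree of Beygelzimer et al. [5] handles arbitrary costs in $\lceil\log_2K\rceil$ rounds, but its guarantee is in terms of the gap to the Bayes classifier of each binary problem. That gap need not be small for a restricted class. Guarantees relative to a class follow from the outcome indistinguishability method of Gopalan et al. [6], and our $T$-round algorithm is an adaptation of that method.

The closest lower bounds that we know concern other oracles or other tasks. Casacuberta et al. [7] showed that omniprediction needs $\Omega(1/\varepsilon^2)$ calls to a conditional multiaccuracy oracle, for algorithms whose queries and outputs are pointwise functions of earlier answers. Karbasi and Larsen [8] and Lyu et al. [9] proved round lower bounds for boosting, where the weak learner may return any hypothesis with a small advantage. We borrow their idea of releasing one weak signal per round. Our learner, however, must return the *best* hypothesis, so it cannot choose to withhold later signals. Lower bounds against exact optimization are known for online learning [10] and for the sample complexity of multicalibration [11]. Ours counts rounds for one fixed cost matrix, and places no restriction on the form of the queries or of the output.

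Section 2 defines the model and states the dichotomy. Section 3 gives the two algorithms, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Reductions and cost matrices

Let $\mathcal X$ be a finite set of any size, and let $P$ be a distribution on $\mathcal X\times\{1,\dots,K\}$. A ranking rule $r$ has cost $C(r,P)=\mathbb E_P\,\mathcal C_{y,r(x)}$. Throughout, $\mathcal C_{y,y}=0$, all other entries are positive, and the rows are *V-shaped*. In terms of the increments
$$D_k(y)=\mathcal C_{y,k+1}-\mathcal C_{y,k},\qquad 1\le k<K,$$
the last condition says that $D_k(y)\le0$ for $k<y$ and $D_k(y)\ge0$ for $k\ge y$. We put $c=\max_y(\mathcal C_{y,1}+\mathcal C_{y,K})$, which bounds every entry. The bracket $[\![\cdot]\!]$ denotes the indicator of a condition.

In the reduction of [1], an example $(x,y)$ yields the *extended examples* $(x,k)$, with labels $[\![k<y]\!]$ and weights $|D_k(y)|$. The weighted 0/1 loss of an answer vector $b\in\{0,1\}^{K-1}$ is then
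$$L_y(b)=\mathcal C_{y,1}+\sum_{k=1}^{K-1}D_k(y)\,b_k\ \in[0,c].\tag{1}$$

For a binary classifier $f$ on extended inputs, write $f(x)=(f(x,1),\dots,f(x,K-1))$. We call $f$ *rank-monotonic* if this vector is non-increasing for every $x$. In that case the rule $r_f(x)=1+\sum_kf(x,k)$ satisfies $\mathcal C_{y,r_f(x)}=L_y(f(x))$.

### 2.1 Black-box reductions

Let $\mathcal H$ be a class of $\{0,1\}$-valued classifiers on $\mathcal X\times\{1,\dots,K-1\}$ with at least one rank-monotonic member. The benchmark is
$$\mathrm{opt}=\min\{C(r_f,P): f\in\mathcal H\text{ is rank-monotonic}\}.$$

A *call* specifies arbitrary real numbers $v(x,k)$. The learner returns the full truth table of some $f\in\mathcal H$ that minimizes $\sum_{x,k}v(x,k)f(x,k)$. Equivalently, it minimizes a weighted 0/1 loss exactly, with inputs, labels and weights chosen by the caller.

A *reduction* knows $\mathcal X$ and $\mathcal C$, but not $\mathcal H$ or $P$. It receives $N$ independent examples from $P$ and runs for $T$ rounds. In each round it makes at most $Q$ calls, which may depend on the sample, on private randomness, and on the answers from earlier rounds. It then outputs an arbitrary rule $\hat r$. Its *excess cost* is $\mathbb E\,C(\hat r,P)-\mathrm{opt}$. There is no limit on computation.

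Let $\varepsilon_T(\mathcal C)$ be the infimum of all $\varepsilon$ for which there is a sequence of $T$-round reductions, indexed by $d$, with the following properties.

- The $d$-th reduction makes $2^{o(d)}$ calls per round.
- Its sample size is an arbitrary function of $d$, and does not depend on $\mathcal X$.
- Its excess cost is at most $\varepsilon$ for every $\mathcal X$, every $P$, every $\mathcal H$ of VC dimension at most $d$, and every way of breaking ties.

### 2.2 Convexifiable costs

We call $\mathcal C$ *convexifiable* if there are $s_1,\dots,s_{K-1}>0$ such that
$$\frac{D_1(y)}{s_1}\le\frac{D_2(y)}{s_2}\le\dots\le\frac{D_{K-1}(y)}{s_{K-1}}\qquad\text{for every }y.\tag{2}$$
That is, all rows become convex when ranks $k$ and $k+1$ are placed at distance $s_k$. The convex rows of [1] are the case $s_k\equiv1$.

**Theorem 1 (dichotomy)** *Let $\mathcal C$ be a V-shaped cost matrix.*

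*(a) If $\mathcal C$ is convexifiable, then $\varepsilon_1(\mathcal C)=0$, and a single call suffices.*

*(b) Otherwise, there is $\alpha>0$, depending only on $\mathcal C$, such that for every $T\ge1$,*
$$\frac{\alpha}{\sqrt T}\le\varepsilon_T(\mathcal C)\le c\sqrt{\frac{2\ln K}{T}}.$$
*The upper bound uses one call per round.*

The theorem follows from Theorems 2–4 below. We first identify the structure present in every matrix of the second kind. For a distribution $p$ on labels, let $R_k(p)=\sum_yp_y\mathcal C_{y,k}$, and call a rank *optimal for $p$* if it minimizes $R_k(p)$. Let $e_y$ denote the point mass at $y$.

The equivalence in the next lemma is closely related to results on aggregating single-crossing functions [12] and on one-dimensional embeddings of losses [13]. We prove the form that we need.

**Lemma 1 (obstruction)** *A V-shaped matrix is convexifiable if and only if, for every $p$, the optimal ranks form an interval. If it is not convexifiable, there are ranks $i<j<m$, distributions $p$ and $q$, and numbers $g>0$ and $\pi_0\in(0,1]$ such that*
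$$R_i(p)=R_m(p),\qquad R_i(q)=R_m(q)=R_j(q)+g,\tag{3}$$
$$i\text{ is optimal for }(1-s)p+sq\text{ whenever }0\le s\le\pi_0.\tag{4}$$

PROOF Under (2), the ratio $(R_{k+1}(p)-R_k(p))/s_k$ is non-decreasing in $k$. Hence the optimal ranks form an interval.

Suppose now that $\mathcal C$ is not convexifiable. Then for some $k$ there is no $\lambda>0$ with $\lambda D_k\le D_{k+1}$ in every coordinate. Indeed, if such a $\lambda_k$ existed for each $k$, setting $s_{k+1}=\lambda_ks_k$ would give (2).

For this $k$, the vector $\theta D_k-(1-\theta)D_{k+1}$ has a positive coordinate for every $\theta\in(0,1)$. The same is true at $\theta=1$ and $\theta=0$, because $D_k(k)>0$ and $D_{k+1}(k+2)<0$. By the minimax theorem, some distribution $p'$ has $\langle p',D_k\rangle>0>\langle p',D_{k+1}\rangle$. With $j=k+1$, this says that $R_j(p')$ exceeds both $R_{j-1}(p')$ and $R_{j+1}(p')$.

Let $R_-=\min_{l<j}R_l$ and $R_+=\min_{l>j}R_l$. If $R_-(p')\le R_+(p')$, move along the segment from $p'$ to $e_{j+1}$. The inequality $R_j>R_{j+1}$ holds along the whole segment, and $R_->0=R_+$ at its end. So some $p''$ on the segment has $R_-=R_+<R_j$. If instead $R_-(p')>R_+(p')$, moving toward $e_{j-1}$ gives the same conclusion. Thus the optimal ranks for $p''$ do not form an interval.

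Let $i<j$ and $m>j$ be the optimal ranks for $p''$ nearest to $j$. Choose a mixture $\nu$ of $e_i$ and $e_m$ with $R_i(\nu)=R_m(\nu)$. Both mixing weights are positive, so by the V-shape every rank outside $[i,m]$ is strictly worse than $i$ under $\nu$. Every rank strictly between $i$ and $m$ is strictly worse than $i$ under $p''$. For small $\eta>0$, the distribution $p=(1-\eta)p''+\eta\nu$ therefore has exactly the two optimal ranks $i$ and $m$.

To construct $q$, assume by symmetry that $\mathcal C_{j,i}\ge\mathcal C_{j,m}$. There is $\theta\in(0,1]$ for which $q=\theta e_j+(1-\theta)e_i$ satisfies $R_i(q)=R_m(q)$. Moreover,
$$R_j(q)=(1-\theta)\mathcal C_{i,j}\le(1-\theta)\mathcal C_{i,m}<R_m(q),$$
which gives (3). Along the segment from $p$ to $q$, ranks $i$ and $m$ remain tied, and near $p$ all other ranks remain worse. This gives (4). ∎

For example, the cost $|a_y-a_k|$ is convexifiable for all $a_1<\dots<a_K$, although its rows need not be convex. The cost $|\log(y/k)|$ is of this type.

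For $K\ge3$, the cost $|y-k|^\rho$ with $0<\rho<1$ is not convexifiable, as $(e_1+e_3)/2$ shows. Neither is the truncated cost $\min\{|y-k|,\tau\}$ with $0<\tau<K-1$, as $(e_1+e_K)/2$ shows. For the classification cost $[\![y\ne k]\!]$, conditions (3) and (4) hold with
$$(i,j,m)=(1,2,3),\quad p=\tfrac12(e_1+e_3),\quad q=e_2,\quad g=1,\quad\pi_0=\tfrac13.\tag{5}$$

## 3 Algorithms for the two cases

Both algorithms use the same standard estimate. Suppose that $\mathcal H$ has VC dimension at most $d$. Consider a loss with values in $[0,c]$ that is a fixed function of $y$ and $f_1(x),\dots,f_T(x)$, where $f_1,\dots,f_T$ range over $\mathcal H$. By Sauer's lemma, these losses form at most $(NK)^{dT}$ distinct vectors on $N$ examples. Symmetrization and Massart's lemma then bound the expected supremum of true loss minus empirical loss by
$$\mathrm{dev}_T=c\sqrt{\frac{8dT\ln(NK)}{N}}.\tag{6}$$
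This tends to zero as $N$ grows, uniformly in $\mathcal X$.

### 3.1 One call

For convexifiable costs, the extended examples of [1] can be kept. Only the decoder has to change.

**Theorem 2 (one-call reduction)** *If $\mathcal C$ is convexifiable, there is a randomized decoder from answer vectors to ranks whose expected cost is at most $L_y(b)$, for every $b\in\{0,1\}^{K-1}$ and every $y$. Consequently, for classes of VC dimension at most $d$, one call gives excess cost at most $\mathrm{dev}_1$.*

PROOF Given $b$, choose $k\in\{1,\dots,K-1\}$ and $\theta\in[0,1]$ with
$$\sum_ls_lb_l=s_1+\dots+s_{k-1}+\theta s_k.$$
Predict $k+1$ with probability $\theta$, and $k$ otherwise. Extend (1) to real vectors. The expected cost is then $L_y(\beta)$, where $\beta=(1,\dots,1,\theta,0,\dots,0)$ has $\theta$ in position $k$. Since $\sum_ls_l(b_l-\beta_l)=0$,
$$L_y(b)-L_y(\beta)=\sum_ls_l\left(\frac{D_l(y)}{s_l}-\frac{D_k(y)}{s_k}\right)(b_l-\beta_l).$$
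Both factors in parentheses are non-positive for $l<k$ and non-negative for $l>k$. Hence the sum is non-negative.

The reduction makes one call to minimize $\sum_nL_{y_n}(f(x_n))$ and decodes the answer. The empirical loss of that answer is at most the empirical loss of the benchmark classifier, whose expectation is $\mathrm{opt}$. Now apply (6). ∎

### 3.2 Several calls

For a general matrix, we maintain a model $p_t(x)$ of the label distribution at $x$. As in [6], the model only has to agree with the data about the cost of its own decisions and of the competing rules. The learner is used to find disagreements.

Let $p_1(x)$ be uniform, and let $\eta=c^{-1}\sqrt{2\ln K/T}$. For $t=1,\dots,T$, perform the following steps.

1. Let $r_t(x)$ be the smallest optimal rank for $p_t(x)$.
2. Obtain $f_t\in\mathcal H$ that minimizes
$$\sum_{n=1}^N\Big(L_{y_n}(f(x_n))-\mathbb E_{y'\sim p_t(x_n)}L_{y'}(f(x_n))\Big).$$
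By (1), this objective is affine in $f$, so one call suffices.
3. Put $G_t(x,y)=\mathcal C_{y,r_t(x)}-L_y(f_t(x))$, and let $p_{t+1}(x)_y$ be proportional to $p_t(x)_y\,e^{\eta G_t(x,y)}$.

The output is $r_t$ for a uniformly random $t$.

**Theorem 3 ($T$-call reduction)** *For every V-shaped $\mathcal C$ and every class of VC dimension at most $d$, this reduction has excess cost at most $c\sqrt{2\ln K/T}+\mathrm{dev}_T$.*

PROOF Let $f^*$ attain $\mathrm{opt}$, and put $G^*_t(x,y)=\mathcal C_{y,r_t(x)}-L_y(f^*(x))$. Because $f^*$ is rank-monotonic and $r_t(x)$ is optimal for $p_t(x)$, we have $\mathbb E_{y'\sim p_t(x)}G^*_t(x,y')\le0$. Writing $\hat{\mathbb E}$ for the sample average,
$$\hat{\mathbb E}\,G^*_t(x,y)\le\hat{\mathbb E}\Big[G^*_t(x,y)-\mathbb E_{y'\sim p_t(x)}G^*_t(x,y')\Big]\le\hat{\mathbb E}\Big[G_t(x,y)-\mathbb E_{y'\sim p_t(x)}G_t(x,y')\Big].$$
The second inequality follows from the choice of $f_t$.

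For each fixed $x$, step 3 is the exponential weights algorithm with $K$ experts and gains in $[-c,c]$. Its regret bound [14, Theorem 2.2] gives, for every $y$,
$$\sum_{t=1}^T\Big(G_t(x,y)-\mathbb E_{y'\sim p_t(x)}G_t(x,y')\Big)\le\frac{\ln K}{\eta}+\frac{\eta Tc^2}{2}=c\sqrt{2T\ln K}.$$
So the average empirical cost of $r_1,\dots,r_T$ exceeds that of $r_{f^*}$ by at most $c\sqrt{2\ln K/T}$. Finally, $T^{-1}\sum_t\mathcal C_{y,r_t(x)}$ is a fixed function of $y$ and $f_1(x),\dots,f_T(x)$, so (6) applies. ∎

## 4 The lower bound

The hard class has the form $\mathcal H=\mathcal H_0^{K-1}$, meaning that each $f(\cdot,k)$ is chosen freely from a class $\mathcal H_0\subseteq\{0,1\}^{\mathcal X}$. A call then splits into $K-1$ minimizations over $\mathcal H_0$. We break ties in each of them lexicographically. Each minimization thus specifies a total order on $\{0,1\}^{\mathcal X}$ and returns the best member of $\mathcal H_0$ in that order.

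**Theorem 4 (lower bound)** *Let $\mathcal C$ be V-shaped and not convexifiable, and let $g$ and $\pi_0$ be as in Lemma 1. There is a constant $A$, depending only on $\mathcal C$, with the following property. For all $T,Q,N\ge1$ and every reduction with $T$ rounds, $Q$ calls per round and $N$ examples, there are a finite $\mathcal X$, a distribution $P$ and a class $\mathcal H=\mathcal H_0^{K-1}$ such that*
$$\log_2|\mathcal H|\le A\,T^2\log(2QT)\qquad\text{and}\qquad\mathbb E\,C(\hat r,P)-\mathrm{opt}\ge\frac{\pi_0\,g}{80\sqrt T}.$$
*The same holds if each call may specify, for every $k$, an arbitrary total order on $\{0,1\}^{\mathcal X}$.*

The VC dimension of $\mathcal H$ is at most $\log_2|\mathcal H|$. For fixed $T$ and $Q=2^{o(d)}$, it is therefore at most $d$ once $d$ is large. This gives the lower bound of Theorem 1 with $\alpha=\pi_0g/80$.

The construction hides a nested pair of classifiers in $\mathcal H_0$. Together they identify inputs on which rank $j$ is better than ranks $i$ and $m$. Separately, each looks like a slightly biased coin. The rest of $\mathcal H_0$ consists of layers of decoys that have the same individual distributions as these two classifiers. We choose the sizes of the layers so that, with high probability, an exact minimizer advances by at most one layer per round.

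### 4.1 Comparing noisy copies

For $b\in\{0,1\}^n$, a *noisy copy* of $b$ is obtained by flipping each bit independently with probability $1/4$. Let $\nu_b$ be its distribution. For a nonempty $S\subseteq\{0,1\}^n$, define
$$\Phi_S(b)=\sqrt{-\ln\nu_b(S)}.$$

We use the following concentration inequality [15, Theorem 6.7]. Let $Z$ be a function of independent random variables, and let $Z_x$ be its infimum over the $x$-th argument. If $\sum_x(Z-Z_x)^2\le v$ always holds, then $\Pr[Z>\mathbb EZ+a]\le e^{-a^2/(2v)}$ for all $a>0$.

The pointwise estimate in the next proof is a discrete counterpart of the reverse logarithmic Sobolev inequality for diffusions [16].

**Lemma 2 (concentration)** *Let $b$ have independent coordinates. For every nonempty $S$ and every $a>0$, each of the events $\Phi_S(b)>\mathbb E\Phi_S(b)+a$ and $\Phi_S(b)<\mathbb E\Phi_S(b)-a$ has probability at most $e^{-a^2/32}$.*

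PROOF If $S$ is the whole cube, then $\Phi_S\equiv0$. Otherwise $F=\Phi_S^2$ is positive everywhere. Fix $b$, and let $b^x$ be $b$ with bit $x$ flipped. Let $\mu$ be $\nu_b$ conditioned on $S$, and put $\mu_x=\Pr_{h\sim\mu}[h_x\ne b_x]$.

The ratio $\nu_{b^x}(h)/\nu_b(h)$ equals $3$ if $h_x\ne b_x$, and $1/3$ otherwise. Hence
$$\frac{\nu_{b^x}(S)}{\nu_b(S)}=1+\frac83\Big(\mu_x-\frac14\Big)\ge\frac13.$$
Since $|\ln u|\le2|u-1|$ for $u\ge1/3$, we obtain $|F(b^x)-F(b)|\le\frac{16}3|\mu_x-\frac14|$.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Together with Pinsker's inequality, this gives
$$2\sum_x\Big(\mu_x-\frac14\Big)^2\le\mathrm{KL}(\mu\,\|\,\nu_b)=F(b).$$
Therefore
$$\sum_x\big(\Phi_S(b^x)-\Phi_S(b)\big)^2\le\sum_x\frac{(F(b^x)-F(b))^2}{F(b)}\le\frac{128}{9}<16.$$
Apply the concentration inequality to $\Phi_S$ and to $-\Phi_S$, with $v=16$. ∎

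For a product distribution $\beta$ on the cube, a *$(\beta,M)$-family* is a random list distributed as follows: draw one $b\sim\beta$, and then draw $M$ independent noisy copies of $b$. However large $M$ is, the family carries no more information than the single vector $b$. Nevertheless, a sufficiently larger family is unlikely to lose to a smaller one in any fixed order.

**Lemma 3 (comparison)** *Fix a total order on $\{0,1\}^n$, a product distribution $\beta$, and $a>0$. Suppose that $\sqrt{\ln M}\ge\sqrt{\ln M'}+4a$. Under any joint distribution of a $(\beta,M)$-family and a $(\beta,M')$-family, the probability that the second has a member strictly better than all members of the first is at most $4e^{-a^2/32}$.*

PROOF Put $\lambda=\sqrt{\ln M'}$. Let $S_h$ be the set of points at least as good as $h$. Let $h^\circ$ be the best point with $\mathbb E_\beta\Phi_{S_{h^\circ}}\le\lambda+2a$. Such a point exists, because the expectation is zero for the worst point. Put $S=S_{h^\circ}$ and $S'=S\setminus\{h^\circ\}$. Either $S'$ is empty or $\mathbb E_\beta\Phi_{S'}>\lambda+2a$.

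By Lemma 2, $\nu_b(S)\ge e^{-(\lambda+3a)^2}$ except with probability $e^{-a^2/32}$. In that case $M\nu_b(S)\ge e^{a^2}$, so the first family misses $S$ with probability at most $\exp(-e^{a^2})\le e^{-a^2}$.

Likewise, $\nu_b(S')\le e^{-(\lambda+a)^2}$ except with probability $e^{-a^2/32}$. In that case the second family meets $S'$ with probability at most $M'e^{-(\lambda+a)^2}\le e^{-a^2}$.

If the first family meets $S$ and the second misses $S'$, the event in the statement does not occur. Each estimate involves only one family, so a union bound completes the proof. ∎

### 4.2 The hard instance

Take $i,j,m,p,q,g,\pi_0$ from Lemma 1, and set
$$\gamma=\frac1{8\sqrt T},\qquad\pi=\frac{\pi_0}5,\qquad\delta=\frac{\gamma\pi g}{4c},\qquad B=\Big\lceil(8KQT^2/\delta)^{512}\Big\rceil.$$
Let $M_t=B^{(T+1-t)^2}$ for $1\le t\le T+1$, so that $M_{T+1}=1$. Let $\mathcal X=\{1,\dots,n\}$ with $n\ge N/\delta$. The following objects are drawn independently for each $x$, and we omit $x$ from the notation where possible.

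**Labels.** Draw a hidden bit $U$ with $\Pr[U=1]=\pi$. Under $P$, the input is uniform on $\mathcal X$. Its label has distribution $q$ if $U=1$, and $p$ if $U=0$.

**Signals.** Put $\ell_0=1$, and generate bits $z_1,\dots,z_T$ as follows.

- If $\ell_{t-1}<3$, let $z_t=1$ with probability $\frac12+2\gamma U$. Put $\ell_t=(1+4\gamma)\ell_{t-1}$ if $z_t=1$, and $\ell_t=(1-4\gamma)\ell_{t-1}$ otherwise.
- If $\ell_{t-1}\ge3$, let $z_t$ be a fair bit and put $\ell_t=\ell_{t-1}$.

Thus $\ell_t$ is the likelihood ratio of the first $t$ signals for $U=1$ against $U=0$. The signals stop being informative once it reaches 3. Since $4\gamma\le1/2$, we always have $\ell_T\le9/2$, and hence
$$\Pr[U=1\mid z_1,\dots,z_T]=\frac{\pi\ell_T}{\pi\ell_T+1-\pi}\le\frac92\pi\le\pi_0.\tag{7}$$

Let $V=[\![\ell_T<3]\!]$. Given $U=1$, an informative step multiplies $\ell$ by $1+16\gamma^2$ in expectation. So $\mathbb E[\ell_T\mid U=1]\le e^{16\gamma^2T}=e^{1/4}$, and Markov's inequality gives
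$$\Pr[V=1\mid U=1]\ge1-e^{1/4}/3\ge\tfrac12.\tag{8}$$

**The hidden rule.** Let $r^*(x)=j$ with probability $2\gamma UV$. Otherwise let $r^*(x)$ be $i$ or $m$, with equal probabilities. Define
$$h^+=[\![r^*\ge j]\!],\qquad h^-=[\![r^*=m]\!].$$
Given $U$ and the signals, these bits have means $\frac12+\gamma UV$ and $\frac12-\gamma UV$.

**Centers.** Let $\sigma_t=\Pr[V=1\mid U=1,z_1,\dots,z_t]$. This is a deterministic function of the first $t$ signals. For $t=1,\dots,T$, use fresh randomness to set $b_t=z_t$ with probability $\sigma_{t-1}$, and to make $b_t$ a fair bit otherwise. Since $\sigma_{t-1}=0$ whenever $\ell_{t-1}\ge3$,
$$\Pr[b_t=1\mid U,z_1,\dots,z_{t-1}]=\tfrac12+2\gamma U\sigma_{t-1}.\tag{9}$$

We now regard $b_t$, $h^+$ and $h^-$ as vectors in $\{0,1\}^{\mathcal X}$. The class $\mathcal H_0$ is the union of the following layers.

- Layer $0$ contains the two constant classifiers.
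- For $1\le t\le T$, layer $t$ contains $M_t$ independent noisy copies of $b_t$ (its *positive half*) and their complements (its *negative half*).
- Layer $T+1$ has positive half $\{h^+\}$ and negative half $\{h^-\}$.

We have $|\mathcal H_0|\le4+2TB^{T^2}$, and $\log B$ is at most a constant depending on $\mathcal C$ times $\log(2QT)$. This proves the size bound in Theorem 4.

### 4.3 Analysis

PROOF OF THEOREM 4 Let $C_0$ be the expected cost of the constant rule $i$ on the random instance. We bound the benchmark from above and the cost of the reduction from below, both relative to $C_0$.

*The benchmark.* For each $k$, the function $[\![r^*(\cdot)>k]\!]$ is constant, or equals $h^+$ or $h^-$. So $r^*$ is the rule of a rank-monotonic member of $\mathcal H$. By (3), ranks $i$ and $m$ have the same expected cost at every input, and rank $j$ saves $g$ wherever $U=1$. By (8),
$$\mathbb E\,\mathrm{opt}\le\mathbb E\,C(r^*,P)=C_0-2\gamma g\,\mathbb E[UV]\le C_0-\gamma\pi g.\tag{10}$$

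*The answers of the learner.* Define the *restricted run* of the reduction by answering every call in round $t$ from layers $0,\dots,t$ only. It uses the same sample and private randomness as the real run. We show that the two runs agree with probability at least $1-\delta$.

Fix $t\le T$, and condition on the following information $\mathcal F_{t-1}$: all hidden bits, all signals up to time $t-1$, layers $0,\dots,t-1$, the sample, and the private randomness. This information determines the orders submitted in round $t$ of the restricted run.

Given $\mathcal F_{t-1}$, the remaining signals, centers and values of $r^*$ are independent across inputs. Their distribution at $x$ depends only on $U$ and $z_1,\dots,z_{t-1}$ at $x$. Let $\beta$ be the product distribution whose mean at $x$ is $\frac12+2\gamma U\sigma_{t-1}$.

Conditionally on $U=1$, the sequence $\sigma_0,\dots,\sigma_T=V$ is a martingale. By (9) and the tower property, every $b_s$ with $t\le s\le T$ therefore has conditional distribution $\beta$. Similarly, $h^+$ has independent coordinates with means $\frac12+\gamma U\sigma_{t-1}$. Taking a noisy copy halves the bias of a bit, so $h^+$ is distributed as one noisy copy of a draw from $\beta$.

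Thus, for every $s$ with $t\le s\le T+1$, the positive half of layer $s$ is conditionally a $(\beta,M_s)$-family. The negative half is conditionally a $(\bar\beta,M_s)$-family, where $\bar\beta$ is the distribution of the complement of a draw from $\beta$.

For $s>t$ we have $\sqrt{\ln M_t}-\sqrt{\ln M_s}\ge\sqrt{\ln B}$. Apply Lemma 3 with $a=\frac14\sqrt{\ln B}$. For each submitted order, a half of layer $s$ strictly beats the corresponding half of layer $t$ with probability at most $4B^{-1/512}$.

There are $T$ rounds, at most $Q(K-1)$ orders per round, at most $T$ later layers, and two halves. So the probability that any of these events occurs is at most
$$8KQT^2B^{-1/512}\le\delta.$$
If none occurs, every restricted answer is the best member of the whole of $\mathcal H_0$. By induction on the rounds, the two runs then agree.

*The output.* Let $\tilde r$ be the output of the restricted run. It is determined by the following information $\mathcal G$: all signals, layers $0,\dots,T$, the sample, and the private randomness.

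Given the signals, these layers are independent of the hidden bits. Hence, for an input $x$ outside the sample, the probability of $U=1$ given $\mathcal G$ is the posterior in (7), which is at most $\pi_0$. By (4), no rank has smaller conditional expected cost at $x$ than rank $i$. The inputs in the sample have total mass at most $N/n\le\delta$. It follows that
$$\mathbb E\,C(\tilde r,P)\ge C_0-c\delta.$$

The real output differs from $\tilde r$ with probability at most $\delta$, so $\mathbb E\,C(\hat r,P)\ge C_0-2c\delta$. Combining this with (10) gives
$$\mathbb E\big[C(\hat r,P)-\mathrm{opt}\big]\ge\gamma\pi g-2c\delta=\frac{\gamma\pi g}2=\frac{\pi_0\,g}{80\sqrt T}.$$
Some fixed pair $(P,\mathcal H)$ attains at least this average. The argument used only the total orders defined by the calls, which proves the last sentence of the theorem. ∎

For the classification cost with any $K\ge3$, Theorems 3 and 4 together with (5) give the explicit bounds
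$$\frac1{240\sqrt T}\le\varepsilon_T(\mathcal C)\le2\sqrt{\frac{2\ln K}T}.$$

Because arbitrary orders are allowed, the lower bound survives the addition of any surrogate loss or regularizer that acts on each $f(\cdot,k)$ separately. In contrast, a learner that can impose $f(\cdot,k)\ge f(\cdot,k+1)$ reaches the benchmark up to sampling error in one call, by [1].

## 5 Conclusion

We determined how far the hypothesis "rank-monotonic or convex" of Li and Lin can be relaxed in black-box agnostic reductions. Convexity can be weakened to convexity after respacing the ranks, and only the decoder needs to change. For every other V-shaped matrix, no fixed number of rounds suffices, even with subexponentially many parallel calls to an exact learner. Excess cost $\varepsilon$ then takes $\Theta(1/\varepsilon^2)$ rounds in the worst case.

The rate is tight for each fixed matrix, but the dependence on the matrix remains open. For the classification cost, our bounds differ by a factor of order $\sqrt{\log K}$. The lower bound also uses a constructed class, so it does not exclude faster methods that exploit a known structure, such as a thresholded model.
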